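\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hbeta}{\hat{\bm{\beta}}}
\newcommand{\hV}{\hat{\bm{V}}}
\newcommand{\tV}{\tilde{\bm{V}}}
\newcommand{\Id}{\mathbf{I}_k}
\newcommand{\E}{\mathrm{E}}
\newcommand{\JK}{\mathrm{JK}}
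\newcommand{\eps}{\varepsilon_N}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Pto}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A Short Proof of Consistency for the\\ Two-Way Cluster Jackknife}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Standard errors for linear regressions are often clustered in two
dimensions. MacKinnon, Nielsen, and Webb proposed computing them by the
cluster jackknife and gave a consistency theorem that allows for
heterogeneous clusters. We give a short, self-contained proof of all
three parts of that theorem under the original assumptions. By the normal
equations, the jackknife estimator is the conventional sandwich with each
cluster's score evaluated at the estimate that omits the cluster. One
deterministic inequality therefore handles both estimators, and the only
probabilistic tools needed are a count of non-zero covariances and
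Markov's inequality. No expansion and no earlier limit theorem is used.
The proof also gives a rate of convergence for each of the three
components of the estimator.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Cluster-robust variance estimators (CRVEs) for data with two clustering
dimensions go back to \citet{MH}, \citet{CGM}, and \citet{Thompson}.
Their large-sample theory was first developed for exchangeable arrays;
see \citet{DDG21}, \citet{MNW21}, and \citet{Menzel}. \citet{Yap} later
dispensed with exchangeability, so that clusters may differ in both size
and distribution.

With one clustering dimension, there is much evidence in favor of the
CRVE based on the cluster jackknife \citep{BM,MNW23,Hansen25}.
\citet{MNW24}, hereafter MNW, extend this estimator to two dimensions.
Their Theorem~1 states that several versions of it are consistent under
Yap's conditions. Their proof applies the mean value theorem to every
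omit-one-cluster estimate, controls the remainders by a lemma on maxima
over clusters, and takes the required limit theorems from \citet{Yap}. In
this paper, we prove the same theorem without any of these three steps.

Section~\ref{sec:model} sets out the model and the conventional CRVEs. In
Section~\ref{sec:jack}, we use a known least squares identity to put the
conventional and jackknife CRVEs in a common form.
Section~\ref{sec:cons} states the theorem, together with a stronger bound
from which each of its parts follows in a few lines.
Section~\ref{sec:compare} compares the argument with earlier ones and
gives the sources of its ingredients, and Section~\ref{sec:concl}
concludes. The proof is in Appendix~\ref{app:proof}.

\section{Variance Estimation with Two Clustering Dimensions}
\label{sec:model}

The model is $\by=\bX\bbeta+\bu$, with $N$ observations and a fixed
number $k$ of regressors. Observation $i$ has disturbance $u_i$ and
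$k\times1$ regressor vector $\bx_i$. The sample is partitioned,
non-randomly, into $G$ clusters in one dimension and $H$ clusters in the
other. The $I$ non-empty intersections form a third partition. As in MNW,
$J\in\{G,H,I\}$ denotes both a partition and its number of clusters. The
clusters are indexed by $j$, or by $g$, $h$, and $gh$ when we wish to
name the partition. Cluster $j$ has $N_j\ge1$ observations, with data
$\by_j$, $\bX_j$, and~$\bu_j$. Write
\[
\bA=\bX^\top\bX,\qquad \bA_j=\bX_j^\top\bX_j,\qquad
\bs=\bX^\top\bu,\qquad \bs_j=\bX_j^\top\bu_j,
\]
and let $\bSigma=\E(\bs\bs^\top)$ and $\bSigma_j=\E(\bs_j\bs_j^\top)$.

Call two observations \emph{linked} if they lie in the same cluster in at
least one dimension. In particular, each observation is linked to itself.
The assumptions below make the scores of unlinked observations
independent with mean zero, so that
$\bSigma=\sum_g\bSigma_g+\sum_h\bSigma_h-\sum_{gh}\bSigma_{gh}$. The
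object to be estimated is the sandwich matrix for the OLS estimator
$\hbeta=\bA^{-1}\bX^\top\by$,
\begin{equation}
\label{eq:V}
\bV=\bA^{-1}\bSigma\bA^{-1}=\bV_G+\bV_H-\bV_I,
\qquad
\bV_J=\bA^{-1}\Big(\sum_{j=1}^J\bSigma_j\Big)\bA^{-1}.
\end{equation}
This is the matrix that MNW denote by $\operatorname{Var}(\hbeta)$. The
conventional estimator of $\bV_J$ is
\begin{equation}
\label{eq:CV1}
\hV_J=\frac{J(N-1)}{(J-1)(N-k)}\,
\bA^{-1}\Big(\sum_{j=1}^J\hat{\bs}_j\hat{\bs}_j^\top\Big)\bA^{-1},
\qquad \hat{\bs}_j=\bX_j^\top(\by_j-\bX_j\hbeta),
\end{equation}
and the conventional two-way CRVE is $\hV_1^{(3)}=\hV_G+\hV_H-\hV_I$.

\section{Cluster-Jackknife CRVEs as Plug-In Estimators}
\label{sec:jack}

Let $\hbeta^{(j)}$ be the OLS estimate computed without cluster $j$. The
jackknife estimator of $\bV_J$ is
\begin{equation}
\label{eq:CV3}
\hV_J^{\JK}=\frac{J-1}{J}\sum_{j=1}^J
(\hbeta^{(j)}-\hbeta)(\hbeta^{(j)}-\hbeta)^\top.
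\end{equation}
From these components, MNW form three-term, mixed, and two-term
estimators,
\[
\hV_3^{(3)}=\hV_G^{\JK}+\hV_H^{\JK}-\hV_I^{\JK},\quad\;
\hV_{3,1}^{(3)}=\hV_G^{\JK}+\hV_H^{\JK}-\hV_I,\quad\;
\hV_3^{(2)}=\hV_G^{\JK}+\hV_H^{\JK}.
\]
Setting the negative eigenvalues of $\hV_3^{(3)}$ to zero gives
$\hV_3^{(3+)}$. For a linear combination $\ba^\top\bbeta$, the
conventional and jackknife ``max-se'' variance estimators are
\begin{align*}
\hat v_1(\ba)&=\max\big\{\ba^\top\hV_1^{(3)}\ba,\;
  \ba^\top\hV_G\ba,\;\ba^\top\hV_H\ba\big\},\\
\hat v_3(\ba)&=\max\big\{\ba^\top\hV_3^{(3)}\ba,\;
  \ba^\top\hV_G^{\JK}\ba,\;\ba^\top\hV_H^{\JK}\ba\big\};
\end{align*}
see also \citet{DDG25}.

The estimators \eqref{eq:CV1} and \eqref{eq:CV3} can be analyzed
together. The normal equations with and without cluster $j$ are
\begin{equation}
\label{eq:normal}
\bA(\hbeta-\bbeta)=\bs
\qquad\text{and}\qquad
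(\bA-\bA_j)(\hbeta^{(j)}-\bbeta)=\bs-\bs_j.
\end{equation}
Subtracting the second from the first yields
\begin{equation}
\label{eq:identity}
\bA(\hbeta-\hbeta^{(j)})=\bs_j-\bA_j(\hbeta^{(j)}-\bbeta).
\end{equation}
Since $\hat{\bs}_j=\bs_j-\bA_j(\hbeta-\bbeta)$, both $\hV_J$ and
$\hV_J^{\JK}$ are exactly of the form
\begin{equation}
\label{eq:common}
\tV_J=\kappa\,\bA^{-1}\Big(\sum_{j=1}^J\bt_j\bt_j^\top\Big)\bA^{-1},
\qquad \bt_j=\bs_j-\bA_j(\bb_j-\bbeta).
\end{equation}
Here $\kappa$ is the scalar factor in \eqref{eq:CV1} or \eqref{eq:CV3},
and the score of cluster $j$ is evaluated at $\bb_j=\hbeta$ for the
conventional estimator and at $\bb_j=\hbeta^{(j)}$ for the jackknife.

\section{Properties of the Estimators}
\label{sec:properties}

\subsection{Consistency}
\label{sec:cons}

We work under the two assumptions of MNW, the second of which comes from
\citet[Assumption~3]{Yap}. Limits are taken as $N\to\infty$, and
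$\Vert\cdot\Vert$ is the Euclidean norm for vectors and the Frobenius
norm for matrices. Let $\lambda_N=\lmin(\bSigma)>0$, and let $m$ be the
size of the largest cluster in either dimension.

\begin{assumption}
\label{as:rank}
For every cluster $j$ of each of the three partitions, $\bA-\bA_j$ is
invertible.
\end{assumption}

\begin{assumption}
\label{as:yap}
There are constants $K_0<\infty$ and $K_1>0$ for which the following
hold.
\begin{itemize}
\item[(a)] For every $i$, $\E(u_i^4\,|\,\bx_i)\le K_0$,
$\E\Vert\bx_i\Vert^4\le K_0$, and $\E(\bx_iu_i)=\bm0$.
\item[(b)] $m^2/\lambda_N\to0$.
\item[(c)] $\sum_{g=1}^G N_g^2\le K_0\lambda_N$ and
$\sum_{h=1}^H N_h^2\le K_0\lambda_N$.
\item[(d)] If $i$ and $i'$ are not linked, then $(\bx_i,u_i)$ and
$(\bx_{i'},u_{i'})$ are independent. If $i$ is linked to $l$ and $i'$ is
linked to $l'$, while neither $i$ nor $l$ is linked to $i'$ or $l'$, then
$(\bx_i,u_i,\bx_l,u_l)$ and $(\bx_{i'},u_{i'},\bx_{l'},u_{l'})$ are
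independent.
\item[(e)] $\lmin(\E\bA)\ge K_1N$.
\end{itemize}
\end{assumption}

Assumption~\ref{as:rank} serves only to make the estimators well defined.
Assumption~\ref{as:yap}(b) says that
\[
\eps=m/\sqrt{\lambda_N}
\]
tends to zero, and this number bounds the order of the estimation error.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:rank} and~\ref{as:yap} hold. Then
\begin{equation}
\label{eq:main}
\Delta=\frac{1}{\lmin(\bV)}\sum_{J\in\{G,H,I\}}
\Big(\Vert\hV_J-\bV_J\Vert+\Vert\hV_J^{\JK}-\bV_J\Vert\Big)=O_P(\eps),
\end{equation}
and consequently:
\begin{itemize}
\item[(i)] Each of $\bV^{-1}\hV_3^{(3)}$, $\bV^{-1}\hV_3^{(3+)}$, and
$\bV^{-1}\hV_{3,1}^{(3)}$ converges in probability to $\Id$.
\item[(ii)] For $\ba\ne\bm0$, if $\hat v_1(\ba)/(\ba^\top\bV\ba)\Pto1$,
then $\hat v_3(\ba)/(\ba^\top\bV\ba)\Pto1$.
\item[(iii)] If $\bV_I$ is asymptotically negligible in \eqref{eq:V},
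that is, if $\bV^{-1}\bV_I\Pto\bm0$, then
$\bV^{-1}\hV_3^{(2)}\Pto\Id$.
\end{itemize}
\end{theorem}

Parts (i)--(iii) are Theorem~1 of MNW. The bound \eqref{eq:main} is
stronger, and Appendix~\ref{app:proof} shows that it sharpens each of
them. The errors in part~(i) are $O_P(\eps)$. For example, with $G=H$ and
one observation in each of the $G^2$ intersections,
Assumption~\ref{as:yap}(c) gives $\eps=O(G^{-1/2})$. Both ratios in
part~(ii) equal $r_N+O_P(\eps)$, where
\begin{equation}
\label{eq:r}
r_N=\max\bigg\{1,\;\frac{\ba^\top\bV_G\ba}{\ba^\top\bV\ba},\;
\frac{\ba^\top\bV_H\ba}{\ba^\top\bV\ba}\bigg\}.
\end{equation}
Thus neither max-se estimator is asymptotically too small, and each is
consistent if and only if $r_N\Pto1$. Finally, the condition in
part~(iii) is necessary as well as sufficient.

\subsection{Comparison with Earlier Proofs}
\label{sec:compare}

The closest earlier argument is the one in Appendix~A of MNW. It treats
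OLS as a nonlinear function of sample moments, linearizes that function
at a different intermediate point for each cluster, and needs the
resulting gradients to converge uniformly. It then relies on \citet{Yap}
for a law of large numbers, for consistency of the infeasible variance
estimator, and, in the mixed and max-se cases, for a separate analysis of
the conventional CRVEs. Our proof differs in three ways.

First, \eqref{eq:common} is exact, and $\bt_j$ is linear in $\bb_j$.
There is nothing to expand, and it makes no difference whether the
$\bb_j$ vary with $j$. The jackknife is therefore analyzed at the same
time as the conventional CRVE, instead of after it.

Second, no probabilistic bound on a maximum is needed. Every
cluster-level quantity is controlled through the one sum
\begin{equation}
\label{eq:T}
T^2=\sum_{j=1}^J\big(\Vert\bs_j\Vert^2+\Vert\bA_j\Vert^2\big),
\end{equation}
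whose mean is $O(\lambda_N)$ whatever the dependence. Because $T=o_P(N)$,
all the $\bb_j$ are close to $\bbeta$. Because $T^2=O_P(\lambda_N)$,
replacing them by $\bbeta$ has a negligible effect. This takes the place
of Lemma~A.1 of MNW, which asserts in part that
$\max_j\Vert\bs_j\Vert/N_j=O_P(1)$. Avoiding that lemma also closes a
gap, since it is too strong as stated. If $\bx_i=1$, the $u_i$ are
independent standard normal, and all clusters are singletons, then both
assumptions hold with $\lambda_N=N$, but $\max_i|u_i|$ diverges.

Third, we prove convergence for one partition at a time, so the five
estimators in the theorem need no separate probabilistic arguments.

The individual ingredients are not new. Equation \eqref{eq:identity} is a
form of the standard cluster-deletion identity; see
\citet[Chapter~4]{Hansen22} and \citet[Section~3]{MNW23}. Bounding the
effect of residuals on a sandwich estimator by an estimation error times
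a sample moment goes back at least to \citet{White}. Counting non-zero
covariances is the usual device for dependency neighborhoods
\citep{Ross}, and our bound \eqref{eq:meat} is a single-partition version
of the one behind Lemma~7 of \citet{Yap}. All of these are proved here in
the form in which we use them.

There are related results for other sampling schemes. The online appendix
to \citet{Hansen25} gives asymptotic theory for the jackknife with
one-way clustering. For dyadic data with bounded regressors and
disturbances, \citet{HJ} use an exact deletion identity to compare a
jackknife with the conventional estimator, whose consistency they prove
separately. Neither result covers Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:concl}

Conventional and jackknife CRVEs differ, apart from scalar factors, only
in the points at which the cluster scores are evaluated. Under the
assumptions of MNW, one sum of squares shows both that these points are
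close to the true parameter and that the choice among them is
asymptotically irrelevant. A count of covariances then gives consistency,
with a rate. Like the original theorem, this result holds $k$ fixed, so
it does not cover cluster fixed effects. For that case, see \citet{JM},
who study a different estimator.

\appendix
\numberwithin{equation}{section}

\section{Appendix: Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Dependence among observations is handled by the following elementary
bound.

\begin{lemma}
\label{lem:count}
Let $\bZ_1,\ldots,\bZ_n$ be random matrices of equal size with
$\E\Vert\bZ_p\Vert^2\le c$. Suppose that, for each $p$, there are at most
$d$ indices $q$ (including $q=p$) for which $\bZ_p$ and $\bZ_q$ are not
independent. Then $\E\Vert\sum_p(\bZ_p-\E\bZ_p)\Vert^2\le cnd$.
\end{lemma}

\begin{proof}
Expand the square. At most $nd$ of the expected inner products are
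non-zero, and each is at most $c$ by the Cauchy--Schwarz inequality.
\end{proof}

Fix $J\in\{G,H,I\}$, let $\tV_J$ be either of the estimators in
\eqref{eq:common}, and define $T\ge0$ by \eqref{eq:T}.

\subsubsection*{Moment bounds}

Assumption~\ref{as:yap}(a) gives $\E\Vert\bx_iu_i\Vert^4\le K_0^2$, hence
$\E\Vert\bx_iu_i\Vert^2\le K_0$, and also
$\E\Vert\bx_i\bx_i^\top\Vert^2\le K_0$. Assumption~\ref{as:yap}(c) gives
$\sum_jN_j^2\le K_0\lambda_N$, where for $J=I$ we use
$\sum_hN_{gh}^2\le N_g^2$. As $\bs_j$ and $\bA_j$ are sums of $N_j$
terms, the Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:ET}
\E T^2\le2K_0\sum_jN_j^2\le2K_0^2\lambda_N.
\end{equation}

Each observation is linked to at most $2m$ observations. By
Assumption~\ref{as:yap}(d), Lemma~\ref{lem:count} applies to the
$\bx_iu_i$ and to the $\bx_i\bx_i^\top$ with $(c,n,d)=(K_0,N,2m)$, so
that
\begin{equation}
\label{eq:sums}
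\E\Vert\bs\Vert^2\le2K_0Nm
\qquad\text{and}\qquad
\E\Vert\bA-\E\bA\Vert^2\le2K_0Nm.
\end{equation}

Next, $\sum_j\bs_j\bs_j^\top$ is the sum of $(\bx_iu_i)(\bx_lu_l)^\top$
over the $\sum_jN_j^2$ ordered pairs $(i,l)$ that lie in a common cluster
of partition $J$. Given one pair, at most $4m$ observations are linked to
a member of it, and each of those occurs in at most $2m$ pairs. The term
for any remaining pair is independent of the term for the given one, by
Assumption~\ref{as:yap}(d). Lemma~\ref{lem:count} with $c=K_0^2$,
$n\le K_0\lambda_N$, and $d=8m^2$ gives
\begin{equation}
\label{eq:meat}
\E\Big\Vert\sum_j(\bs_j\bs_j^\top-\bSigma_j)\Big\Vert^2
\le8K_0^3m^2\lambda_N=8K_0^3(\eps\lambda_N)^2.
\end{equation}

Because $\lambda_N\le\operatorname{tr}\bSigma=\E\Vert\bs\Vert^2$, the
first bound in \eqref{eq:sums} implies
\begin{equation}
\label{eq:scales}
\lambda_N\le2K_0Nm\le(2K_0Nm)^2/\lambda_N=(2K_0\eps N)^2.
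\end{equation}
Markov's inequality, applied to \eqref{eq:ET} and \eqref{eq:sums}, now
shows that
\begin{equation}
\label{eq:orders}
T^2=O_P(\lambda_N)
\qquad\text{and}\qquad
T+\Vert\bs\Vert+\Vert\bA-\E\bA\Vert=O_P(\eps N).
\end{equation}
Moreover, $1/N\le1/J\le m/N\le2K_0\eps^2$, the last step by
\eqref{eq:scales}. Hence $\kappa=1+O(\eps^2)$ for both estimators.

\subsubsection*{Proof of the bound \eqref{eq:main}}

Let $\delta=\max_j\Vert\bb_j-\bbeta\Vert$, and note that
$\Vert\bs_j\Vert\le T$ and $\Vert\bA_j\Vert\le T$ for every $j$. By
Assumption~\ref{as:yap}(e), the smallest eigenvalues of $\bA$ and of all
the $\bA-\bA_j$ are therefore at least
$L=K_1N-\Vert\bA-\E\bA\Vert-T$. Whenever $L>0$, the normal equations
\eqref{eq:normal} give $\delta\le(\Vert\bs\Vert+T)/L$. By
\eqref{eq:orders}, $L/N\Pto K_1$, and so
\begin{equation}
\label{eq:delta}
\delta=O_P(\eps)
\qquad\text{and}\qquad
\Vert\bA^{-1}\Vert=O_P(N^{-1}).
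\end{equation}

Since $\Vert\bt_j-\bs_j\Vert\le\delta\Vert\bA_j\Vert$, we have the
deterministic inequality
\[
\sum_j\Vert\bt_j\bt_j^\top-\bs_j\bs_j^\top\Vert
\le\sum_j\big(2\delta\Vert\bs_j\Vert\,\Vert\bA_j\Vert
+\delta^2\Vert\bA_j\Vert^2\big)\le(\delta+\delta^2)T^2.
\]
Together with \eqref{eq:meat}, \eqref{eq:orders}, and \eqref{eq:delta},
it implies that
\[
\Vert\bA(\tV_J-\bV_J)\bA\Vert
\le\kappa(\delta+\delta^2)T^2+|\kappa-1|\,T^2
+\Big\Vert\sum_j(\bs_j\bs_j^\top-\bSigma_j)\Big\Vert
=O_P(\eps\lambda_N).
\]
Thus $\Vert\tV_J-\bV_J\Vert=O_P(\eps\lambda_N/N^2)$. On the other hand,
$1/\lmin(\bV)\le\Vert\bA\Vert^2/\lambda_N=O_P(N^2/\lambda_N)$, because
$\E\Vert\bA\Vert\le K_0^{1/2}N$. Multiplying these bounds and summing
over the two estimators and three partitions proves \eqref{eq:main}.

\subsubsection*{Proof of part (i)}

Let $\hV$ be $\hV_3^{(3)}$ or $\hV_{3,1}^{(3)}$. By \eqref{eq:V} and the
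triangle inequality, $\Vert\hV-\bV\Vert\le\Delta\,\lmin(\bV)$, and hence
$\Vert\bV^{-1}\hV-\Id\Vert\le\Delta\Pto0$. On the event $\Delta<1$, whose
probability tends to one, $\hV_3^{(3)}$ is positive definite and so
equals $\hV_3^{(3+)}$.

\subsubsection*{Proof of part (ii)}

Any $k\times k$ matrix $\bB$ satisfies
$|\ba^\top\bB\ba|/(\ba^\top\bV\ba)\le\Vert\bB\Vert/\lmin(\bV)$. After
division by $\ba^\top\bV\ba$, each entry in the maximum defining
$\hat v_1(\ba)$ or $\hat v_3(\ba)$ is therefore within $\Delta$ of the
corresponding entry in \eqref{eq:r}. Both ratios in part~(ii) are then
within $\Delta$ of $r_N$, and they differ by at most $2\Delta\Pto0$.

\subsubsection*{Proof of part (iii)}

Since $\bV_G+\bV_H=\bV+\bV_I$, the argument for part~(i) gives
$\Vert\bV^{-1}\hV_3^{(2)}-\Id-\bV^{-1}\bV_I\Vert\le\Delta\Pto0$. This
completes the proof. \qed

\subsubsection*{Remarks on normalization}

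Negligibility of $\bV_I$ may equivalently be expressed as
$\bSigma^{-1}\sum_{gh}\bSigma_{gh}\to\bm0$, which is the form used in the
proof of MNW. Indeed,
$\bV^{-1}\bV_I=\bA\,(\bSigma^{-1}\sum_{gh}\bSigma_{gh})\,\bA^{-1}$, and
$\Vert\bA\Vert\,\Vert\bA^{-1}\Vert=O_P(1)$.

Parts (i)--(iii) also hold with the non-random matrix
$\bar{\bV}=(\E\bA)^{-1}\bSigma(\E\bA)^{-1}$ of \citet{Yap} in place of
$\bV$. Applying \eqref{eq:ET} to the three partitions gives
$\Vert\bSigma\Vert=O(\lambda_N)$, while
$\bA^{-1}-(\E\bA)^{-1}=\bA^{-1}(\E\bA-\bA)(\E\bA)^{-1}=O_P(\eps/N)$.
Hence $\Vert\bar{\bV}-\bV\Vert/\lmin(\bV)=O_P(\eps)$, so that
$\bar{\bV}^{-1}\bV\Pto\Id$ and
$\ba^\top\bar{\bV}\ba/(\ba^\top\bV\ba)\Pto1$.

\end{document}
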